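# Exact tests for equal correlation matrices with paired data in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the equality of two $p\times p$ correlation matrices measured on the same $n$ subjects, with unknown means and variances. Resampling the data cannot give an exact test: a scheme that reproduces every Gaussian null law must leave both sample correlation matrices unchanged. We nevertheless construct randomized p-values that are exactly uniform under the null hypothesis for every $n$, every $p$ and every cross-correlation matrix. For Gaussian data, as $n\to\infty$, they attain the power of oracle versions of the average of squares test, the sum of exceedances test with a fixed threshold, and the extreme value test. The oracle observes exactly normal Fisher transform differences and knows their dependence. The guarantee is uniform over all alternatives with smallest eigenvalues bounded away from zero and canonical correlations bounded away from one. Dense correlation is allowed. The first two tests need no condition on $p$, and the third allows $\log p\le n^{1/500}$.

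**Keywords:** correlation matrix, paired data, exact test, Fisher transform, high-dimensional data, exceedances, martingale

## 1 Introduction

Gene expression studies often measure tumor and healthy tissue in the same patients and ask whether the correlation between genes has changed. The problem is to test
$$H_0:R_1=R_2\qquad\text{against}\qquad H_1:R_1\ne R_2,$$
with the cross-correlation $R_{12}$ between the tissues as a nuisance parameter. Comparisons of dependent correlations go back to Pearson and Filon (1898). The standard procedures (Dunn and Clark, 1969; Steiger, 1980) are large-sample approximations in fixed dimension.

For independent high-dimensional samples, covariance or correlation matrices have been compared through sums of squares (Schott, 2007; Li and Chen, 2012; Zheng et al., 2019), maxima (Cai et al., 2013; Chang et al., 2017) and thresholded sums (Chen et al., 2019). These calibrations are asymptotic. The one for thresholded sums assumes mixing across variables and restricts the growth of $p$.

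Caballe et al. (2018) proposed three statistics for paired data: the average of squares, the maximum and the sum of exceedances of standardized Fisher transform differences. They studied power in a working model where these differences are exactly normal. They also found that dense correlation, which is typical of real pathways, destroys the uniformity of p-values computed as if the entries were independent. They therefore calibrated by swapping the two samples within patients. The swap preserves the null law only if $R_{12}$ is symmetric.

This leaves two questions. Can the p-values be made exactly uniform without giving up the pairing? And can a valid test achieve the power of the working model when $p$ is arbitrarily large and correlation is dense? Theorem 1 answers both positively. Exactness holds for all $n$ and $p$. The power statement is asymptotic in $n$, for Gaussian data under the nondegeneracy condition (1), with a growth restriction on $p$ for the maximum only.

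The construction uses a bounded martingale whose terminal value imitates a given test. This idea comes from testing by betting (Cover, 1974; Voráček and Orabona, 2025). The closest result is that of Martinez-Taboada and Ramdas (2026), who obtain Gaussian efficiency for a bounded scalar mean by tracking a rejection event in an auxiliary Gaussian experiment. Here that experiment has an unknown covariance matrix of unrestricted size, and the null limits need not be normal. We track a forecast of the final statistic made by swapping past pairs, and prove a dimension-free bound on the tracking error.

Section 2 sets out the problem. Section 3 gives the construction and results, and Section 4 discusses their limits. Proofs of Theorem 2 and the lemmas are in the Appendix.

## 2 Hypothesis testing problem

### 2.1 Problem setting and Fisher transformation

We observe $n$ independent copies of a Gaussian vector $(Y^{(1)},Y^{(2)})\in\mathbb R^{2p}$, $p\ge2$, with unknown means and variances and correlation matrix
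$$R=\begin{pmatrix}R_1&R_{12}\\R_{12}^\top&R_2\end{pmatrix}.$$
Pairs $i<j$ of genes are indexed by $t$, and there are $m=p(p-1)/2$ of them. The Fisher transformation is $g=\operatorname{artanh}$. For $0<c<1$, power is studied over
$$\mathcal C(c)=\{R:\ R_1\succeq cI,\ \ R_2\succeq cI,\ \ R\succeq c\operatorname{diag}(R_1,R_2)\}.\tag{1}$$
The last condition says that the canonical correlations between $Y^{(1)}$ and $Y^{(2)}$ are at most $1-c$. Eigenvalues of order $p$ are allowed.

Put $\sigma=\|R\|_F^2$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_q$ for the $L^q$ norm. Constants $C$ depend only on $c$ and on the threshold $u$ below.

### 2.2 Correlation of sample correlation coefficients

For standardized variables, $t=(i,j)$ and $\nu\in\{1,2\}$, the influence function of $g(\hat r_t^{(\nu)})$ is
$$q_t^{(\nu)}=\frac{y_iy_j-r(y_i^2+y_j^2)/2}{1-r^2},\qquad y=Y^{(\nu)},\quad r=r^{(\nu)}_t .$$
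It has mean zero and variance one. Let $\tau_t^2=\operatorname{var}(q_t^{(2)}-q_t^{(1)})$, and let $\Psi$ be the $m\times m$ correlation matrix of these differences. The standardized effects are
$$d_t=\sqrt n\,\{g(r_t^{(2)})-g(r_t^{(1)})\}/\tau_t .$$

**Lemma 1 (Size of the dependence).** *If $R\in\mathcal C(c)$, then $c\le\tau_t\le2$, $\Psi\succeq(c^4/2)I$ and $\sigma/C\le\|\Psi\|_F\le C\sigma$.*

Discarding the pairing is costly. If $R_1=R_2=I$ and $R_{12}=\rho I$, then $\tau_t^2=2(1-\rho^2)$. Using $Y^{(1)}$ from half of the patients and $Y^{(2)}$ from the others raises this variance to $4$.

### 2.3 Test statistics and the oracle

Fix $u\ge0$ and $w\in\{0,1\}$, and let $f(x)=(|x|-uw)^2I(|x|>u)$. The statistics of Caballe et al. (2018) are
$$T_S(z)=m^{-1}|z|^2,\qquad T_M(z)=|z|_\infty,\qquad T_E(z)=\sum_tf(z_t).$$
Let $Z\sim N(0,\Psi)$. For $Q\in\{S,M,E\}$, let $t_{Q,\alpha}$ be the smallest $(1-\alpha)$-quantile of $T_Q(Z)$. The *oracle power* is
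$$\beta_Q(\alpha,R)=\Pr\{T_Q(Z+d)>t_{Q,\alpha}\}.$$
This is the power in the working model when all dependence parameters are known.

## 3 Null distributions and asymptotic power

### 3.1 Resampling cannot be exact

The following obstruction covers arbitrary random transformations. Dutz and Zhang (2026) give related results for group-based tests of one-sample hypotheses.

**Proposition 1 (No exact resampling).** *Suppose a Markov kernel maps the $n\times2p$ data matrix $X$ to $X^*$, and $X^*$ has the law of $X$ under every nonsingular Gaussian law with $R_1=R_2$. Then $X^*$ and $X$ almost surely have the same two sample correlation matrices.*

*Proof.* Let $\ell$ be the likelihood ratio of a null law with respect to $N(0,I)$, and work under the latter. Invariance of both laws gives $\ell(X^*)=E\{\ell(X)\mid X^*\}$. As $\ell(X^*)$ and $\ell(X)$ have the same law, strict concavity of the square root forces $\ell(X^*)=\ell(X)$.

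Shifting the mean shows that column sums are preserved. Also $\operatorname{tr}(BX^\top X)$ is preserved for all $B$ in the linear span of the matrices $\Sigma^{-1}-I$, with $\Sigma$ a null covariance. Rescaling one variable puts $\operatorname{diag}(e_1e_1^\top,0)$ in this span. Now take $R_1=R_2=I$ and $R_{12}=sxy^\top$, with unit vectors $x,y$. The coefficient of $s^2$ in $R^{-1}$ is $\operatorname{diag}(xx^\top,yy^\top)$. Subtracting the case $x=e_1$ shows that the span contains every $\operatorname{diag}(xx^\top,0)$. So the first sample covariance matrix is preserved, and by symmetry so is the second. ∎

### 3.2 Main result

**Theorem 1 (Exact p-values with oracle power).** *Fix $u$ and $w$. There are randomized p-values $P_S,P_M,P_E$ and a sequence $\epsilon_n\to0$ with the following properties.*

*(i) If $R_1=R_2$, each $P_Q$ is exactly uniform on $(0,1)$, for all $n$, $p$, $R_{12}$, means and variances.*

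*(ii) For each $c\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$, $R\in\mathcal C(c)$ and $\alpha\in(0,1)$,*
$$\Pr(P_Q\le\alpha+\epsilon_n)\ \ge\ \beta_Q(\alpha,R)-\epsilon_n .$$
*For $Q=S,E$ this holds for every $p\ge2$. For $Q=M$ it holds when $\log p\le n^{1/500}$.*

Part (i) does not need normality. Its proof uses only that the patients are i.i.d. and that $Y^{(2)}$ has the law of a coordinatewise increasing affine image of $Y^{(1)}$.

**Corollary 1.** *Fix $\alpha$ and put $\alpha_n=\min(1,\alpha+\epsilon_n)$. Reject with probability $\alpha/\alpha_n$ when $P_Q\le\alpha_n$. This test has rejection probability exactly $\alpha$ under every null law. Its power is at least $\beta_Q(\alpha,R)-o(1)$, uniformly under the conditions of Theorem 1(ii).*

### 3.3 An exact p-value for paired features

Let $(A_l,B_l)$, $l=0,\dots,N$, be i.i.d. pairs of vectors in $\mathbb R^m$, and put $W_l=B_l-A_l$. Let $U(x_1,\dots,x_N)$ be a real $C^3$ function, symmetric in its vector arguments. For $a\in\mathbb R^N$ write $U[a]=U(a_1W_1,\dots,a_NW_N)$, and likewise for other functions. The derivative in the vector $x_l$ is $D_l$, and the derivative in $a_l$ is $\partial_l$.

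*Bins.* Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $h\in(0,1)$ and an integer $K\ge2$, put $\chi_0=0$, $\chi_K=1$ and $\chi_j(x)=\chi(x/h-K/2+j)$ for $0<j<K$. Then
$$F=\big(\chi_j(U)-\chi_{j-1}(U)\big)_{j=1}^K$$
is a probability vector. Large values of $U$ go to the first bins.

*Forecasts.* Let $\xi_l$ be independent fair signs, and let $E_\xi$ average over them. Put $k_0=\lceil N^{1/3}\rceil$. For $k_0\le k\le N$ define
$$s_k=(1/k-1/N)^{1/2},\qquad a^k_l=(N^{-1/2}+s_k\xi_l)I(l\le k),\qquad v_k=E_\xi F[a^k].$$
Thus randomly swapped copies of the first $k$ pairs stand in for the unseen pairs, and $v_N$ is the observed bin vector. For $k<N$ define the $K\times m$ matrix
$$G_k=N^{-1/2}E_\xi\,D_{k+1}F(a_1^{k+1}W_1,\dots,a_k^{k+1}W_k,0,\dots,0).$$

*Updates.* Start from $\pi_{k_0}=(1-h)v_{k_0}+(h/K)\mathbf 1$. Let $y_k(x)=(1-h)G_k(x-A_0)$ if, for every $j$, its $j$th component has absolute value at most $\pi_{k,j}/2$. Otherwise let $y_k(x)=0$. Set
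$$\pi_{k+1}=\pi_k+y_k(B_{k+1})-y_k(A_{k+1}).\tag{2}$$

*The p-value.* Divide $(0,1)$ into consecutive intervals of lengths $\pi_{k_0,1},\dots,\pi_{k_0,K}$. Draw $J$ from $\pi_N$, and draw $P$ uniformly from the $J$th interval.

For the power bound, let $\tilde W_l$ be independent Gaussian vectors with the mean and covariance of $W_l$. Define
$$U_0=U\Big(\frac{\xi_1\tilde W_1}{\sqrt{k_0}},\dots,\frac{\xi_{k_0}\tilde W_{k_0}}{\sqrt{k_0}},0,\dots,0\Big),\qquad U_1=U\Big(\frac{\tilde W_1}{\sqrt N},\dots,\frac{\tilde W_N}{\sqrt N}\Big).$$
We use the following condition, with $\Lambda\ge1$.

**(S)** For $|a|\le2$, the partial derivatives of $a\mapsto U[a]$ of orders one to three have $L^6$ norm at most $\Lambda$, also after any subset of the $W_l$ is replaced by the $\tilde W_l$. If moreover $a_l=0$, then $\|D_lU[a](A_l-A_0)\|_6\le\Lambda$.

**Theorem 2 (Size and power for paired features).**

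*(i) If $A_1$ and $B_1$ have the same law, then $P$ is exactly uniform.*

*(ii) For any joint law satisfying (S), and any $|x|\le(K/2-1)h$,*
$$\Pr\{P\le\Pr(U_0>x)+2h\}\ \ge\ \Pr(U_1>x+2h)-h-CK^7\Lambda^6h^{-12}N^{-1/3},$$
*where $C$ depends only on $\chi$.*

Truncating each member of the pair before subtracting is what makes (2) a null martingale without exchangeability.

### 3.4 Block Fisher transforms

Fix $c$, an accuracy $\epsilon\in(0,1/2)$, a fraction $\delta\in(0,1/2]$ and a block size $b$. Split the patients into a pilot group of size $\lfloor\sqrt n\rfloor$, a screening group of size $\lfloor\delta n\rfloor$ and a main group. The main group is cut into $N+1$ blocks of size $b$. If $n$ is too small for the construction, return an independent uniform variable.

Let $\hat\tau_t$ be the plug-in estimate of $\tau_t$ from the pilot, clipped to $[c,2]$. On $\mathcal C(c)$, $\tau_t$ is a uniformly smooth function of a $4\times4$ submatrix of $R$. Hence $E(\hat\tau_t-\tau_t)^2\le Cn^{-1/2}$. If $\log p\le\sqrt n$, a union bound also gives $\max_t|\hat\tau_t-\tau_t|=O_P(n^{-1/4}\sqrt{\log p})$.

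For a block with Pearson correlations $\hat r_t^{(\nu)}$, put
$$A_t=\sqrt b\,g(\hat r_t^{(1)})/\hat\tau_t,\qquad B_t=\sqrt b\,g(\hat r_t^{(2)})/\hat\tau_t .$$
Undefined or infinite transforms are set to zero. Conditionally on the pilot, let $W=B-A$, $\mu=EW$ and $V=\operatorname{cov}W$. Call a centered vector $X\in\mathbb R^m$ *regular* if
$$\max_t\|X_t\|_6\le C,\qquad\|\operatorname{cov}X\|_F\le C\sigma,\qquad\sum_{t_1,\dots,t_6}(EX_{t_1}\cdots X_{t_6})^2\le C\sigma^6 .$$

**Lemma 2 (Moments of block transforms).** *Let $R\in\mathcal C(c)$ and $b\ge b_0(c)$. Conditionally on the pilot:*

*(a) $\mu_t=\sqrt{b/n}\;d_t(\tau_t/\hat\tau_t)\{1+O(1/b)\}$, uniformly in $t$.*

*(b) The vectors $A-EA$, $B-EB$, $W-\mu$ and $N(0,V)$ are regular.*

*(c) The matrix $(\hat\tau_s\hat\tau_tV_{st}-\tau_s\tau_t\Psi_{st})$ has entries bounded by $Cb^{-1/2}$ and Frobenius norm at most $Cb^{-1/2}\sigma$.*

*(d) $\|\,|A|_\infty+|B|_\infty\|_{18}\le C\sqrt b\log(2m)$.*

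The screening group handles distant alternatives. Put $k_1=\lceil\log_2(1/\epsilon)\rceil$ and cut the group into $k_1$ sets of four parts, each part having $N'$ blocks. In each set, let $D$ be the average of $B$ over the first part minus the average of $A$ over the second. Form $D'$ in the same way from the other two parts. For $Q=S,E$ record the sign of $\langle D,D'\rangle$. For $Q=M$ record the sign of $D_{\hat t}D'_{\hat t}$, where $\hat t$ maximizes $|D_t|$. Zeros get a random sign.

With $P$ computed from the main group, using the statistics $U$ specified below, define
$$P_Q=\begin{cases}2^{-k_1}P&\text{if all }k_1\text{ signs are positive},\\2^{-k_1}+(1-2^{-k_1})P&\text{otherwise.}\end{cases}$$
Always $P_Q\le P+\epsilon$, and $P_Q\le\epsilon$ if all signs are positive.

*Proof of Theorem 1(i).* Condition on the pilot. Under $H_0$, $A$ and $B$ have the same law, so $P$ is uniform by Theorem 2(i). Each $D'$ is symmetric and independent of $D$. The signs are therefore independent and fair, and they are independent of $P$. So $P_Q$ is uniform. ∎

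For part (ii) it suffices to find, for each $c$ and $\epsilon$, tuning constants such that for all large $n$
$$\Pr(P_Q\le\alpha+5\epsilon)\ge\beta_Q(\alpha,R)-5\epsilon,\qquad\alpha\in[\epsilon,1-\epsilon],\tag{3}$$
uniformly in the permitted $p$ and $R$. Monotonicity extends this to all $\alpha$, with $6\epsilon$ in place of $5\epsilon$. We then let $c=\epsilon$ decrease to zero slowly enough with $n$.

### 3.5 Average of squares and sum of exceedances tests

Since $mT_S$ is $T_E$ with $u=0$, we treat only $T_E$. Write $\bar T(z)=T_E(z)-ET_E(Z)$. We approximate $f$ by
$$f_*(x)=x^2+\sum_\lambda\gamma_\lambda\cos\lambda x,$$
with finitely many frequencies $\lambda$, and define $\bar T_*$ from $f_*$ in the same way. For real $x_1,\dots,x_N$ put
$$\Phi(x)=\sum_{l\ne l'}x_lx_{l'}+\sum_\lambda\gamma_\lambda e^{-\lambda^2/2}\Big\{\operatorname{Re}\prod_l(1+\mathrm i\lambda x_l)-1\Big\}.$$
The statistic is
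$$U(x_1,\dots,x_N)=\hat\sigma^{-1}\sum_t\Phi(x_{1t},\dots,x_{Nt}).$$
It is affine in each argument and vanishes at zero. It is therefore exactly centered under $H_0$, and no bias accumulates over the $m$ entries. Removing diagonal terms follows Chen and Qin (2010) and He et al. (2021). Wang and Xu (2022) calibrate such a quadratic statistic by randomization under arbitrary covariances. The product is the device of McLeish (1974).

The scale $\hat\sigma^2$ is the average of $\langle W_1^\circ-W_2^\circ,W_3^\circ-W_4^\circ\rangle^2/4$ over disjoint quadruples of pilot blocks, where $W^\circ$ is $W$ computed with $\hat\tau\equiv1$. (Use $\hat\sigma=1$ if this average is zero.) By Lemmas 1 and 2, for $b\ge b_0(c)$ each term has mean of order $\sigma^2$ and $L^3$ norm at most $C\sigma^2$. Hence, for fixed $b$, $\sigma/C\le\hat\sigma\le C\sigma$ with probability tending to one.

The next three lemmas hold uniformly in $p$ and $R\in\mathcal C(c)$.

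**Lemma 3 (Trigonometric approximation).** *Given $C_0,\eta>0$, there is $f_*$ such that $\|\bar T(Z+\theta)-\bar T_*(Z+\theta)\|_2\le\eta\sigma$ whenever $|\theta|^2\le C_0\sigma$.*

**Lemma 4 (The multilinear statistic).** *Fix $C_0,\eta,\delta$ and $f_*$, and let $|d|^2\le C_0\sigma$. For every sufficiently large fixed $b$ there is a constant $\Lambda$ such that the following holds, conditionally on the pilot, with probability tending to one. Condition (S) is satisfied, and there are couplings with*
$$\|\hat\sigma U_0-\bar T_*(Z)\|_2\le\eta\sigma,\qquad\|\hat\sigma U_1-\bar T_*(Z+\sqrt{1-\delta}\,d)\|_2\le\eta\sigma .$$

**Lemma 5 (A margin for the oracle).** *Given $\epsilon$, there are $h_0\in(0,1]$ and $\delta\in(0,1/2]$ such that, for every $R$ and $\alpha\in[\epsilon,1-\epsilon]$, some $x$ with $|x|\le\sigma/h_0$ satisfies*
$$\Pr\{\bar T(Z)>x\}\le\alpha+\epsilon,\qquad\Pr\{\bar T(Z+\sqrt{1-\delta}\,d)>x+h_0\sigma\}\ge\beta_E(\alpha,R)-2\epsilon .$$

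*Proof of (3) for $Q=S,E$.* Take $h_0$ and $\delta$ from Lemma 5. By Lemma 2, $\langle D,D'\rangle$ has mean $|\mu|^2$ and variance at most $C(\sigma|\mu|^2/N'+\sigma^2/N'^2)$. For large $n$, $N'|\mu|^2\ge\delta|d|^2/(Ck_1)$. Chebyshev's inequality gives a constant $C_0$, independent of $b$, such that all signs are positive with probability at least $1-\epsilon$ when $|d|^2>C_0\sigma$. This proves (3) for those alternatives.

Now let $|d|^2\le C_0\sigma$, and work on the event $\sigma/C\le\hat\sigma\le C\sigma$. Choose constants in the following order:

1. $h\le\epsilon$ such that $4h\hat\sigma\le h_0\sigma$;
2. $K$ such that $\sigma/(h_0\hat\sigma)+h\le(K/2-1)h$;
3. $\eta$ such that $2\eta\sigma\le h\hat\sigma\sqrt\epsilon$;
4. $f_*$ from Lemma 3, and then $b$ from Lemma 4.

With $x$ from Lemma 5, Chebyshev's inequality gives
$$\Pr(U_0>x/\hat\sigma+h)\le\alpha+2\epsilon,\qquad\Pr(U_1>x/\hat\sigma+3h)\ge\beta_E-3\epsilon .$$
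Theorem 2(ii) yields $\Pr(P\le\alpha+4\epsilon)\ge\beta_E-4\epsilon-o(1)$, and (3) follows. ∎

### 3.6 Extreme value test

Put $\omega=n^{1/500}$, so that $\log(2m)\le2\omega$. Take $h=1/\omega$, $K=\lceil4\omega^2\rceil$, $\delta=\omega^{-2}$ and $b=\lceil\omega^8\rceil$. As in Chernozhukov et al. (2013), we use a smooth maximum:
$$U(x_1,\dots,x_N)=H\Big(\sum_lx_l\Big),\qquad H(z)=\frac1{2\omega^2}\log\sum_t2\cosh(2\omega^2z_t).$$
Then $0\le H(z)-|z|_\infty\le h$. For $j\le3$, the absolute values of the $j$th partial derivatives of $H$ sum to at most $C\omega^{2j-2}$.

*Proof of (3) for $Q=M$.* Suppose first that $|d|_\infty>\omega^8$. By Lemma 2(a), $\sqrt{N'}|\mu|_\infty\ge\omega^7/(C\sqrt{k_1})$. Symmetrization, Hoeffding's inequality and Lemma 2(d) give
$$E\sqrt{N'}\,|D-\mu|_\infty\le C\sqrt b\,\log^{3/2}(2m)\le C\omega^{11/2}.$$
With probability tending to one, all $D$ and $D'$ are within $|\mu|_\infty/4$ of $\mu$ in maximum norm. All signs are then positive.

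Now let $|d|_\infty\le\omega^8$. By Lemma 2(d), (S) holds with $\Lambda=C\omega^{19}$. The last term in Theorem 2(ii) is thus $O\{\omega^{140}(\omega^8/n)^{1/3}\}=o(1)$.

With $Z^V\sim N(0,V)$, we can write $U_0=H(Z^V+\theta_0)$ and $U_1=H(Z^V+\sqrt N\mu)$ in law. Here $\theta_0$ is independent of $Z^V$, and $|\theta_0|_\infty\le\sqrt{k_0}|\mu|_\infty\le h$ for large $n$. With probability tending to one, Lemma 2 and the pilot bound give
$$\max_{s,t}|V_{st}-\Psi_{st}|\le C\omega^{-4},\qquad|\sqrt N\mu_t-d_t|\le C\omega^{-2}|d_t|\quad\text{for all }t.$$
By Gaussian interpolation, replacing $Z^V$ by $Z$ changes $E\chi[\{H(Z^V+\theta)-x\}/h]$ by at most $C\omega^3\cdot\omega^{-4}$, uniformly in $\theta$ and $x$. Take $x=t_{M,\alpha}+3h=O(\sqrt\omega)$. Then
$$\Pr(U_0>x)\le\alpha+o(1),\qquad\Pr(U_1>x+2h)\ge\Pr(|Z+\sqrt N\mu|_\infty>t_{M,\alpha}+6h)-o(1).$$
Moreover $|Z+\sqrt N\mu|_\infty\ge(1-C\omega^{-2})|Z+d|_\infty-C\omega^{-2}|Z|_\infty$, and $|Z|_\infty=O_P(\sqrt\omega)$. The last probability is therefore at least $\Pr(|Z+d|_\infty>t_{M,\alpha}+7h)-o(1)$.

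Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) bounds the probability that $|Z+d|_\infty$ lies in an interval of length $\eta$ by $C\eta\sqrt{\log(2m)}$. So our lower bound is at least $\beta_M-o(1)$, and Theorem 2(ii) gives (3). This completes the proof of Theorem 1. ∎

## 4 Discussion

Under condition (1), neither the unknown cross-correlation nor dense dependence between genes forces a choice between exact size and the asymptotic power of the Gaussian working model. For the two sum statistics, the dimension does not force such a choice either. Theorem 2 is not specific to correlations: it applies to any paired features whose marginal laws agree under the null hypothesis.

The p-values are randomized and depend on the order of the patients. They are exact for every choice of tuning constants, and remain exact if $E_\xi$ is replaced by a Monte Carlo average. The power guarantee is asymptotic, and the proof gives no rate for $\epsilon_n$. We make no claim about power at sample sizes such as $n=25$, and we report no simulations. Thresholds $u$ that grow with $p$ are not covered, and the exponent $1/500$ has not been optimized.

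## 5 Appendix

### 5.1 Proof of Theorem 2

**Exactness.** The columns of $G_k$ sum to zero because $\sum_jF_j=1$. Together with the truncation, this makes every $\pi_k$ a probability vector. The bounded function $y_k$ depends only on pairs $0,\dots,k$. If $A_{k+1}$ and $B_{k+1}$ have the same law, (2) is therefore a martingale. Given pairs $0,\dots,k_0$, we get $\Pr(J=j)=\pi_{k_0,j}$, which is the length of the $j$th interval. This proves (i).

**Tracking the forecasts.** By (S) and Hölder's inequality, the derivatives of $F_j[a]$ and $\chi_j(U[a])$ of orders one to three have $L^2$ norm at most $L=C(\Lambda/h)^3$ when $|a|\le2$. All weight vectors below lie in this ball. We claim that, for each component,
$$\Big\|\max_{k_0\le k\le N}\Big|v_k-v_{k_0}-\sum_{i=k_0}^{k-1}G_iW_{i+1}\Big|\,\Big\|_2\le CLk_0^{-1/2}.\tag{4}$$

Fix a component and a step $k$. All $O(\cdot)$ terms below are in $L^2$. For $I\subseteq[k]=\{1,\dots,k\}$, let $a^I$ have entries $N^{-1/2}+s_{k+1}\xi_i$ on $I$ and zero elsewhere. Put $v'=E_\xi F[a^{[k]}]$. For $l\notin I$ put
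$$z(l,I)=E_\xi\partial_l^2F[a^I],\qquad\bar z(I)=E\{z(l,I)\mid W_i,\ i\in I\}.$$
By symmetry, $\bar z(I)$ does not depend on $l$.

The weight $a_{k+1}^{k+1}$ has mean $N^{-1/2}$ and second moment $1/(k+1)$. Taylor's theorem gives
$$v_{k+1}=v'+G_kW_{k+1}+\frac{z(k+1,[k])}{2(k+1)}+O(Lk^{-3/2}).\tag{5}$$

Next use weights $N^{-1/2}+s\xi_l$ on $[k]$, and let $s$ increase from $s_{k+1}$ to $s_k$. The derivative of $E_\xi F$ in $s$ is $\sum_lE_\xi(\xi_l\partial_lF)$. Its $l$th term equals $s$ times the average of $E_\xi\partial_l^2F$ over $a_l\in[N^{-1/2}-s,N^{-1/2}+s]$. By the bound on third derivatives, this average is
$$z(l,[k]\setminus l)+O\{Lk^{-1/2}+Lk(s_k-s_{k+1})\}.$$
Since $\int_{s_{k+1}}^{s_k}s\,ds=1/\{2k(k+1)\}$,
$$v_k=v'+\frac1{2(k+1)}\cdot\frac1k\sum_{l\le k}z(l,[k]\setminus l)+O\{L(k^{-3/2}+s_k-s_{k+1})\}.\tag{6}$$

We handle this leave-one-out average by a stability argument of the kind used by Bousquet and Elisseeff (2002). Let $e_l=z(l,[k]\setminus l)-\bar z([k]\setminus l)$, and let $e_l^i$ be the same expression with $i\neq l$ also deleted. Then $\|e_l\|_2\le2L$ and $\|e_l-e_l^i\|_2\le CLk^{-1/2}$. Both $e_l$ and $e_l^i$ are centered given all vectors other than $W_l$, and $e_l^i$ does not involve $W_i$. Hence
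$$|Ee_le_i|=|E(e_l-e_l^i)(e_i-e_i^l)|\le CL^2/k .$$
Also $\|\bar z([k]\setminus l)-\bar z([k])\|_2\le CLk^{-1/2}$. The average in (6) is thus $\bar z([k])+O(Lk^{-1/2})$. Subtracting (6) from (5),
$$v_{k+1}-v_k-G_kW_{k+1}=\frac{z(k+1,[k])-\bar z([k])}{2(k+1)}+O\{L(k^{-3/2}+s_k-s_{k+1})\}.$$
The fractions are martingale differences with norm at most $L/k$. Doob's inequality for them, and the triangle inequality for the remainders, give (4).

**The truncation is rarely active.** By (S), each component of $G_k(A_{k+1}-A_0)$ and of $G_k(B_{k+1}-A_0)$ has $L^6$ norm at most $C\Lambda/(h\sqrt N)$. Consider the event that all these components are at most $h/(4K)$ in absolute value, and that all errors in (4) are at most $h/(2K)$. Its complement has probability at most
$$CNK\Big(\frac{K\Lambda}{h^2\sqrt N}\Big)^6+\frac{CK^3L^2}{h^2k_0}\le CK^7\Lambda^6h^{-12}N^{-1/3}.$$
On this event, induction shows that no truncation occurs and that $\pi_{k,j}\ge(1-h)v_{k,j}+h/(2K)$ for all $k,j$. In particular,
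$$\Pr(J\le j\mid\text{data})\ge(1-h)\chi_j(U[a^N]).\tag{7}$$

**Gaussian replacement.** Replace the $W_l$ by the $\tilde W_l$ one at a time, expanding to second order at $a_l=0$ (Lindeberg's method; see Chatterjee, 2006). This changes $E\chi_j(U[a])$ by at most $L\sum_l|a_l|^3$. Thus
$$|E\chi_j(U[a^N])-E\chi_j(U_1)|\le LN^{-1/2}.\tag{8}$$

Let $a_l^\circ=\xi_lk_0^{-1/2}I(l\le k_0)$. Then $\sum_l|a_l^{k_0}-a_l^\circ|\le2k_0N^{-1/2}$. Setting $a^\circ_l$ to zero changes $E_\xi\chi_j(U[a^\circ])$ by at most $L/k_0$ in $L^2$, because the linear term averages to zero. By the Efron–Stein inequality, its variance is at most $L^2/k_0$. Combining these bounds with the replacement gives
$$\|E_\xi\chi_j(U[a^{k_0}])-E\chi_j(U_0)\|_2\le CLN^{-1/6}.\tag{9}$$

If $J\le j$, then $P\le E_\xi\chi_j(U[a^{k_0}])+h$. By (9), this bound is at most $E\chi_j(U_0)+2h$, except with probability $CL^2h^{-2}N^{-1/3}$. Choose $j$ with $(K/2-j)h\in[x,x+h)$. Then $I(\cdot>x+2h)\le\chi_j\le I(\cdot>x)$, and (ii) follows from (7) and (8). ∎

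### 5.2 Moments of block Fisher transforms (Lemma 2)

By invariance, take zero means and unit variances.

**Expansion.** Consider at most twelve genes, in both conditions, with joint correlation matrix $\Sigma\succeq c^2I$. Their block sample covariance has the law of $\Sigma^{1/2}S\Sigma^{1/2}$, where $(b-1)S$ is standard Wishart with $b-1$ degrees of freedom. Each $g(\hat r_t^{(\nu)})$ is a smooth function of $(\Sigma,S)$. Its derivatives are bounded by polynomials in $\|S\|+\|S^{-1}\|$, uniformly in $\Sigma$.

For $b\ge b_0$, all moments of $\|S\|+\|S^{-1}\|$ that we need are bounded, and $S-I=O(b^{-1/2})$ in every $L^q$. Taylor expansion about $S=I$ gives
$$\sqrt b\,\{g(\hat r_t^{(\nu)})-g(r_t^{(\nu)})\}=\text{a linear function of }\sqrt b\,(S-I)+O(b^{-1/2}).\tag{10}$$
This holds in $L^6$, together with all derivatives in $\Sigma$ up to order twelve. The linear terms are centered, and their covariances are $b/(b-1)$ times those of the $q_t^{(\nu)}$.

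The bias of $g(\hat r)$ depends only on $r$ and $b$. By (10), its derivative in $r$ is $O(1/b)$. As $g'\ge1$, this proves (a).

For a single pair of variables, $e^{2|g(\hat r)|}\le4/(1-\hat r^2)\le C\|S\|\|S^{-1}\|$. The right side has bounded mean, so a union bound proves (d).

**A parity bound.** Let $\rho_{ij}$ be the largest absolute entry of the $2\times2$ block of $R$ linking genes $i$ and $j$, so that $\rho_{ii}=1$. For a list $\mathbf i=(i_1,\dots,i_q)$ of genes, define
$$\Gamma(\mathbf i)=\sum_{\mathcal G}\prod_{\{k,l\}\in\mathcal G}\rho_{i_ki_l},$$
where the sum is over graphs on $\{1,\dots,q\}$ without isolated vertices.

We have $\sum_{i,j}\rho_{ij}^2\le\sigma$. Since $R^2\preceq\sqrt\sigma R$, also $\sum_j\rho_{ij}^2\le2\sqrt\sigma$. Every $\mathcal G$ contains a spanning union of disjoint stars, each with at least one edge. For a star with $k$ leaves, the sum of squared products is
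$$\sum_i\Big(\sum_j\rho_{ij}^2\Big)^k\le2^{k-1}\sigma^{(k+1)/2}.$$
Consequently, for $q\le12$,
$$\sum_{\mathbf i}\Gamma(\mathbf i)^2\le C\sigma^{q/2}.\tag{11}$$

Call a gene *single* if it occurs once in $\mathbf i$. Let $\phi(\Sigma)$ be a $C^q$ function of the correlation matrix of the listed genes, defined on $\Sigma\succeq c^2I$. Suppose it vanishes whenever some single gene is uncorrelated with all the others. Then
$$|\phi(\Sigma)|\le C\|\phi\|_{C^q}\,\Gamma(\mathbf i).\tag{12}$$

To see this, multiply the block linking distinct genes $i,j$ by $x_ix_j$, where $x_i\in[0,1]$ for single genes and $x_i=1$ otherwise. This is a Schur product with a correlation matrix, so it preserves $\Sigma\succeq c^2I$. The resulting value of $\phi$ vanishes if any $x_i=0$. Hence $\phi(\Sigma)$ is the integral over the unit cube of the mixed derivative in all the free $x_i$. Each term of this derivative is bounded by a derivative of $\phi$ times a product of factors $\rho_{ij}$, $i\ne j$, that involves every single gene. Repeated genes are covered by edges of weight $\rho_{ii}=1$. This proves (12).

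Apply (12) to the expectation of a product of two or six centered variables $\sqrt b\,\{g(\hat r_t^{(\nu)})-Eg(\hat r_t^{(\nu)})\}$. If a single gene is independent of the others, changing its sign preserves the law and negates exactly one factor. So this expectation vanishes as required. Its $C^q$ norm is bounded by (10). Now (11) gives (b) for the block vectors, and Wick's formula gives it for $N(0,V)$.

For two factors, subtract the limit as $b\to\infty$. The difference has the same vanishing property, and its $C^4$ norm is $O(b^{-1/2})$. This proves (c). Letting $b\to\infty$ also gives
$$\|\operatorname{cov}(q^{(2)}-q^{(1)})\|_F\le C\sigma.\tag{13}$$
∎

### 5.3 Size of the dependence (Lemma 1)

For $y\sim N(0,\Sigma)$ and symmetric $B$, $\operatorname{var}(y^\top By)=2\operatorname{tr}(B\Sigma B\Sigma)$ is increasing in $\Sigma$ in the positive semidefinite order. Hence
$$\operatorname{cov}(q^{(2)}-q^{(1)})\succeq c^2\{\operatorname{cov}q^{(1)}+\operatorname{cov}q^{(2)}\},$$
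and $2c^2\le\tau_t^2\le4$. Using $R\succeq c^2I$, and keeping only the off-diagonal entries of $B$, gives $\operatorname{cov}(q^{(2)}-q^{(1)})\succeq2c^4I$. So $\Psi\succeq(c^4/2)I$. The upper bound on $\|\Psi\|_F$ follows from (13).

Since $R\preceq2\operatorname{diag}(R_1,R_2)$, it remains to prove $\|\operatorname{cov}q^{(\nu)}\|_F\ge s^2/C$, where $\Sigma=R_\nu$ and $s=\|\Sigma\|_F$. This is trivial for $s\le16$, so let $s>16$. Put
$$X=yy^\top-(D\Sigma+\Sigma D)/2,\qquad D=\operatorname{diag}(y_i^2).$$
This matrix has zero diagonal and off-diagonal entries $(1-r_t^2)q_t^{(\nu)}$. It therefore suffices to bound $\mathcal N(X)=\|\operatorname{cov}\operatorname{vec}X\|_F^{1/2}$ from below by $s/C$. The functional $\mathcal N$ is a seminorm, being the Schatten 4-norm of $a\mapsto\langle a,X-EX\rangle$. Let $\lambda$ be the top eigenvalue of $\Sigma$, with unit eigenvector $v$.

Suppose $\lambda\le s/8$. Wick's formula gives $\mathcal N(yy^\top)\ge s$. The rows of $\Sigma$ have squared norm at most $\lambda$, and $\operatorname{cov}(y_i^2,y_j^2)=2\Sigma_{ij}^2$. Thus $\mathcal N(D\Sigma)^2\le2\lambda s\le s^2/4$, and $\mathcal N(X)\ge s/2$.

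Otherwise $\lambda>s/8>2$. From $\Sigma\succeq cI+(\lambda-c)vv^\top$ and $v_i^2\le1/\lambda$, we get $\lambda v_i^2\le1-c/2$. With the standard normal variable $\zeta=v^\top y/\sqrt\lambda$,
$$\operatorname{cov}(v^\top Xv,\zeta^2)=2\lambda\Big(1-\lambda\sum_iv_i^4\Big)\ge c\lambda .$$
So $\mathcal N(X)^2\ge\operatorname{var}(v^\top Xv)\ge c^2s^2/128$. ∎

### 5.4 Trigonometric approximation (Lemma 3)

For a function $e$, let $e_j(\theta)$ be the $j$th coefficient of $e(\theta+\cdot)$ in the orthonormal Hermite basis. Then $e_0'=e_1$ and $e_0''=\sqrt2e_2$. Mehler's formula and the Cauchy–Schwarz inequality give, for a sum over any set of entries,
$$\operatorname{var}\sum_te(Z_t+\theta_t)\le\|\Psi\|_F\sum_te_1(\theta_t)^2+\|\Psi\|_F^2\max_t\sum_{j\ge2}e_j(\theta_t)^2 .\tag{14}$$

Restrict $f(x)-x^2$ to $[-L',L']$ and extend it periodically. The extension is even and is dominated by the continuous periodic function $C\{1+\operatorname{dist}(x,2L'\mathbb Z)\}$. Its Fejér means of high order are therefore cosine polynomials bounded by $C(2+|x|)$, and they converge almost everywhere.

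Given $L\ge1$ and $\eta'>0$, dominated convergence now yields $f_*$ such that the even function $e=f-f_*$ satisfies
$$|e(x)|\le C(1+|x|),\qquad\sup_{|\theta|\le L}\|e(\theta+Z_1)\|_2\le\eta' .$$

Consider $\sum_t\{e(Z_t+\theta_t)-e_0(0)\}$. Entries with $|\theta_t|>L$ contribute at most $C|\theta|^2/L$ in $L^2$. For the other entries, $|e_0(\theta_t)-e_0(0)|\le\eta'\theta_t^2$ and $|e_1(\theta_t)|\le2\eta'|\theta_t|$. By (14) they contribute at most $C(1+C_0)\eta'\sigma$. Take $L$ large and $\eta'$ small. ∎

### 5.5 The multilinear statistic (Lemma 4)

Constants $C'$ may also depend on $C_0$, $f_*$ and $b$. Constants $C''$ may depend on $C_0$ and $f_*$, but not on $b$. Put $d'=\sqrt N\mu$. Lemma 2 gives $|d'|^2\le C''\sigma$ and $|\mu|_\infty\le C\sqrt b$.

**Condition (S).** Let $X_1,X_2,\dots$ be independent regular vectors, and let $\kappa\in\mathbb R^m$. Expand the sixth power and apply the Cauchy–Schwarz inequality. This gives
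$$\|\langle\kappa,X_1\rangle\|_6\le C|\kappa|\sqrt\sigma,\qquad\Big\|\sum_t\kappa_t\prod_{l\le j}X_{lt}\Big\|_6\le C^j|\kappa|_\infty\sigma\quad(j\ge2).\tag{15}$$
For the second bound, use Cauchy–Schwarz on the moment arrays of $X_1$ and $X_2$, and bound the other arrays entrywise.

Take $x_l=a_lX_l+a_l'\mu$ with $|a|,|a'|\le4$, and put $y_t=a'\mu_t\in\mathbb R^N$. Then $|y_t|\le C'$ and $\sum_l|y_{tl}|\le4|d'_t|$. For $I\subseteq[N]$, let $\Phi_I$ be the mixed derivative in the coordinates $I$, and let $a_I=\prod_{l\in I}a_l$. As $\Phi$ is affine in each coordinate,
$$\sum_t\Phi(x_{1t},\dots,x_{Nt})=\sum_Ia_I\sum_t\Phi_I(y_t)\prod_{l\in I}X_{lt}.\tag{16}$$

The inequality $|\prod_l(1+\mathrm i\lambda y_l)|\le e^{\lambda^2|y|^2/2}$ gives $|\Phi_I(y_t)|\le C'^{|I|}$ for $|I|\ge2$. Since $\Phi$ and its gradient vanish at zero, Taylor's theorem then gives $|\Phi_{\{l\}}(y_t)|\le C'|d_t'|$ and $|\Phi(y_t)|\le C'd_t'^2$. By (15), the inner sum in (16) has $L^6$ norm at most $C'^{|I|+1}\sigma$.

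Martingale differences satisfy $\|\sum_k\Delta_k\|_6^2\le5\sum_k\|\Delta_k\|_6^2$ (Rio, 2009). Apply this successively to the indices of $I$, from largest to smallest. Since $\sum_{|I|=j}a_I^2\le16^j/j!$, the terms of order $j$ have total norm at most $C'^{j+1}\sigma/\sqrt{j!}$. So (16) has $L^6$ norm at most $C'\sigma$.

Every nonzero derivative of $U[a]$ of order at most three is a finite difference with unit steps. Likewise $D_lU[a](A_l-EA)$ and $D_lU[a](A_0-EA)$, for $a_l=0$, are differences of expressions (16) divided by $\hat\sigma$. Hence (S) holds when $\hat\sigma\ge\sigma/C$.

**Gaussian limit.** Let the $X_l$ be $N(0,V)$. Let $a=a'$ have $k$ nonzero entries $\pm k^{-1/2}$, with $k=k_0$ or $k=N$. Put $Z^V=\sum_la_lX_l$, $\theta=\mu\sum_la_l$ and
$$\bar f(x)=x^2+\sum_\lambda\gamma_\lambda e^{-\lambda^2/2}(\cos\lambda x-1).$$
Using Wick powers, define
$$\mathcal S(V,\theta)=\sum_{j\ge0}\frac1{j!}\sum_t\bar f^{(j)}(\theta_t)\,{:}(Z^V_t)^j{:}\ .$$
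The Hermite expansion of $f_*$ shows that $\mathcal S(\Psi,\theta)=\bar T_*(Z+\theta)$.

Comparing $\prod_{l\notin I}(1+\mathrm i\lambda y_{tl})$ with $e^{\mathrm i\lambda\theta_t}$, factor by factor, gives
$$|\Phi(y_t)-\bar f(\theta_t)|\le C'\mu_t^2,\qquad|\Phi_I(y_t)-\bar f^{(j)}(\theta_t)|\le C'^j|\mu_t|\quad(|I|=j\ge1).$$
The entrywise powers of $V$ satisfy $\|V^{\circ j}\|_F\le C^j\sigma$, and $|\mu|^2\le C''\sigma/N$. Replacing $\Phi_I(y_t)$ by $\bar f^{(|I|)}(\theta_t)$ in (16) therefore costs at most $C'\sigma/\sqrt N$ in $L^2$.

After this replacement, the order-$j$ part of (16) is an orthogonal projection of the order-$j$ part of $\mathcal S(V,\theta)$. It retains the fraction $k(k-1)\cdots(k-j+1)/k^j$ of the squared norm, and that squared norm is at most $C''^j\sigma^2/j!$. Summing over $j$, (16) equals $\mathcal S(V,\theta)+o(\sigma)$ in $L^2$.

**Continuity.** Couple $Z^V=V^{1/2}\zeta$ and $Z=\Psi^{1/2}\zeta$, with $\zeta$ standard normal. For $|\theta|^2,|\theta'|^2\le C''\sigma$, we claim that
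$$\|\mathcal S(V,\theta')-\mathcal S(\Psi,\theta)\|_2\le C''\big\{\sqrt\sigma\,|\theta'-\theta|+\sigma^{3/4}\|V-\Psi\|_F^{1/4}\big\}.\tag{17}$$
The dependence on $\theta$ follows term by term from $|\bar f'(x)|\le C''|x|$ and $|\bar f^{(j)}|\le C''^j$ for $j\ge2$.

For the covariance, the inequality of Ando (1988) gives $\|V^{1/2}-\Psi^{1/2}\|_{S_4}\le\|V-\Psi\|_F^{1/2}$ in Schatten norm. By Hölder's inequality, the cross-covariance $O=V^{1/2}\Psi^{1/2}$ is then within $\Delta=C(\sigma\|V-\Psi\|_F)^{1/2}$ of both $V$ and $\Psi$ in Frobenius norm. With $\kappa_t=\bar f^{(j)}(\theta_t)$, the squared distance between the order-$j$ terms is
$$\kappa^\top(V^{\circ j}-2O^{\circ j}+\Psi^{\circ j})\kappa/j!\le C''^j\sigma\Delta/j! .$$
For $j=1$ this uses $|\kappa|^2\le C''\sigma$. For $j\ge2$ it uses $|x^j-y^j|\le C^j|x-y|(|x|+|y|)$ on bounded sets, followed by Cauchy–Schwarz. This proves (17).

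Finally, Lemma 2 and $E(\hat\tau_t-\tau_t)^2\le Cn^{-1/2}$ give, by Markov's inequality,
$$\|V-\Psi\|_F\le\{Cb^{-1/2}+o_P(1)\}\sigma,\qquad|d'-\sqrt{1-\delta}\,d|\le\{C/b+o_P(1)\}|d| .$$
No union bound over entries is used, so these hold uniformly in $p$. For $U_1$ we have $\theta=d'$. For $U_0$, conditionally on the signs, $|\theta|^2\le k_0|\mu|^2=o(\sigma)$. Since $C''$ does not depend on $b$, taking $b$ large in (17) proves the lemma. ∎

### 5.6 A margin for the oracle (Lemma 5)

**Distant alternatives.** The function $f(x)-x^2+2uw|x|$ is bounded. In the notation of Section 5.4, it follows that $\sum_{j\ge2}f_j(\theta)^2\le C$ and $|f_1(\theta)|\le C|\theta|$.

As $f$ is a nonconstant nondecreasing function of $|x|$, $f_0$ is strictly increasing in $|\theta|$, and $f_0''(0)=\operatorname{cov}\{f(Z_1),Z_1^2\}>0$. Also $f_0(\theta)/\theta^2\to1$ at infinity. With (14), we obtain
$$E\bar T(Z+\theta)\ge|\theta|^2/C,\qquad\operatorname{var}\bar T(Z+\theta)\le C(\sigma|\theta|^2+\sigma^2).$$
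The centered critical value $\bar t=t_{E,\alpha}-ET_E(Z)$ therefore satisfies $|\bar t|\le C\sigma/\sqrt\epsilon$. By Chebyshev's inequality, there is $C_1$ such that both probability bounds hold with $x=\bar t$ whenever $|d|^2>C_1\sigma$, for any $h_0\le1$ and $\delta\le1/2$.

**Local alternatives.** We show that for small $h_0$, and all $|d|^2\le C_1\sigma$, at least one of the following holds:
$$\Pr\{\bar t-2h_0\sigma<\bar T(Z)\le\bar t\}\le\epsilon,\qquad\Pr\{\bar t<\bar T(Z+d)\le\bar t+2h_0\sigma\}\le\epsilon.\tag{18}$$
Take $x=\bar t-2h_0\sigma$ in the first case and $x=\bar t$ in the second. Then $\Pr\{\bar T(Z)>x\}\le\alpha+\epsilon$ and $\Pr\{\bar T(Z+d)>x+2h_0\sigma\}\ge\beta_E-\epsilon$. By Lemma 3 and (17) with $V=\Psi$, for small $\delta$,
$$\|\bar T(Z+d)-\bar T(Z+\sqrt{1-\delta}\,d)\|_2\le h_0\sigma\sqrt\epsilon .$$
The lemma then follows.

Suppose both inequalities in (18) fail along a sequence with $h_0\to0$. After passing to a subsequence, there are three cases.

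*Case 1: $m$ is constant.* Then $\sigma$ and $d$ are bounded, and the vectors $Z+d$ are tight with uniformly bounded densities. On any ball intersected with $\{T_E>0\}$, the image of Lebesgue measure under $T_E$ is finite and has no atoms. Since $t_{E,\alpha}\ge0$, the second probability in (18) tends to zero.

*Case 2: $m\to\infty$ and $\sigma^2=O(m)$.* By Lemma 1, $Z=Z'+c^2\zeta/2$, with $\zeta$ standard normal and independent of $Z'$. Given $Z'$, the variables $f(Z_t)$ are independent. Each puts mass at most $1-1/C$ on any unit interval, because $f$ grows quadratically in $|x|$ beyond $u$. For such summands, the Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds the mass of the sum on an interval of length $\eta$ by $C(1+\eta)/\sqrt m$. So the first probability in (18) tends to zero.

*Case 3: $\sigma^2/m\to\infty$.* Let $Z'$ be an independent copy of $Z$, and put
$$X(\varphi)=\bar T(Z\cos\varphi+Z'\sin\varphi)/\sigma .$$
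This periodic process is stationary, and $X(0)$ and $X(\pi/2)$ are independent. Its covariance is $\sum_{j\ge2}\varpi_j\cos^j\varphi$, where, by Lemma 1,
$$\varpi_j=\frac{f_j(0)^2}{\sigma^2}\sum_{s,t}\Psi_{st}^j\le f_j(0)^2\Big\{\frac m{\sigma^2}+C(1-c^4/2)^{j-2}\Big\}.$$
Its Fourier coefficients therefore satisfy $\sum_{|k|\ge l}E|\hat X_k|^2\le\sum_{j\ge l}\varpi_j$.

Along a further subsequence these coefficients converge jointly in law. The limits have geometrically decaying second moments, so they define an almost surely real analytic process $Y$. The tail bound shows that the finite-dimensional laws of $X$ converge to those of $Y$. Thus $Y$ is stationary, and $Y(0)$ and $Y(\pi/2)$ are independent.

Suppose $\Pr\{Y(0)=y\}=a>0$. An analytic function that equals $y$ on a set of positive measure is constant. By stationarity and Fubini's theorem,
$$a=\Pr(Y\equiv y)\le\Pr\{Y(0)=Y(\pi/2)=y\}=a^2 .$$
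So $Y(0)$ is constant. But the uniform bound on the Hermite tails, together with hypercontractivity, makes $X(0)^2$ uniformly integrable. Hence $\operatorname{var}Y(0)\ge\liminf\varpi_2>0$, by Lemma 1 and $f_2(0)>0$. Therefore $Y(0)$ has no atoms, and the first probability in (18) tends to zero.

Each case gives a contradiction. ∎
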